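# Riemannian Levenberg–Marquardt Method with Global Optimality and Polynomial Complexity on Complex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general global guarantees known for the Riemannian Levenberg–Marquardt (RLM) method concern stationary points. We prove that it finds global minimizers of a large class of nonconvex problems. The manifold is the smooth part of any irreducible complex algebraic cone, such as the matrices of fixed rank. The residuals are arbitrary homogeneous polynomials, fewer in number than the dimension. With a random initial point, short steps and geometrically decreasing damping, the method reaches a unit vector of objective value at most $\epsilon$ with high probability. The iteration bound involves no error bound, condition number, curvature bound or distance to the singular set. It is $\tilde O(\epsilon^{-1})$ for plain RLM steps. With higher-order corrections it is polynomial in the dimension, the degrees and $\log(1/\epsilon)$. The proof rests on the fact that the RLM flow preserves volume. As an application, RLM solves complex Gaussian low-rank matrix equations in polynomially many iterations at every sampling ratio up to one.

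## 1 Introduction

Most classical optimization algorithms have versions on Riemannian manifolds [1]. This paper concerns the least-squares problem

$$
\underset{x\in\mathcal V,\ \|x\|=1}{\text{minimize}}\quad f(x):=\tfrac12\|F(x)\|^2 . \tag{1.1}
$$

Here $\mathcal V\subset\mathbb C^N$ is an irreducible algebraic cone of complex dimension $n$, and $F=(F_1,\dots,F_m)$ consists of homogeneous polynomials of degrees $d_i\ge1$. We assume throughout that $1\le m<n$, so the optimal value is zero. Examples of $\mathcal V$ are the whole space, the matrices of bounded rank and the rank-one tensors. The problem is nonconvex. The Jacobian may be rank deficient at every solution, and every solution may be a singular point of $\mathcal V$.

In Euclidean space, the Levenberg–Marquardt (LM) method [17, 20] has a worst-case bound for reaching approximate stationary points [7]. It also converges quadratically near a zero-residual solution that satisfies a local error bound [27].

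Adachi, Okuno and Takeda [3] obtained guarantees of both kinds on manifolds. Their RLM method needs $O(\epsilon^{-3}\log\epsilon^{-1})$ iterations to make either $\|\operatorname{grad}f\|$ or $f$ smaller than $\epsilon$; see [5] for a later variant. These results leave open whether a run from a distant point actually solves the equations. On the fixed-rank manifold, there is also the danger that iterates approach a singular point and stall [18]. Yet in the matrix completion experiments of [3], RLM remained effective when the number of equations was just below the dimension. We show that over the complex numbers there is an exact mechanism for success in the whole range $m<n$.

### 1.1 Our contribution

1. **A geometric description of RLM.** The RLM direction is the normal velocity of the graph of $F/\sqrt\lambda$ as the damping parameter $\lambda$ decreases. This graph is a minimal submanifold, so the RLM flow preserves volume. The distribution of a random trajectory is therefore known at all times.

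2. **Global optimality and iteration complexity.**
   - For every $\mathcal V$ and $F$, almost every trajectory of the flow avoids the singular set and converges linearly to a nonzero solution (Theorem 1).
   - Let $d=\max_i d_i$, and let $D\ge d$ bound the degrees of the equations of $\mathcal V$. With probability at least $1-\delta$, the discrete method of order $p$ solves (1.1) to accuracy $\epsilon$ in
   $$
   \operatorname{poly}\big(N,D,\delta^{-1},\log\epsilon^{-1}\big)\cdot\big((96n/\delta)^d\,\epsilon^{-1}\big)^{1/p}
   $$
   iterations (Theorem 2). The polynomial is universal. Order $p=1$ means plain RLM steps, and a logarithmic order makes the last factor constant.

3. **The limit and an application.** When $m=n-1$, all regular solution lines attract equal mass (Theorem 3). Gaussian low-rank matrix equations are solved whenever their number is at most the number of degrees of freedom (Corollary 1).

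The main difficulty is discretization, since neither $\mathcal V$ nor the graph has bounded curvature. We use Oka's theorem on boundary distances to show that most points of the graph have a chart of inverse-polynomial radius, uniformly in $\lambda$ and in all coefficients (Lemma 4).

The closest earlier work is as follows.

- **Gauss–Newton and LM methods.** Recovery guarantees for the Riemannian Gauss–Newton method, such as [26], use a restricted isometry property and a data-dependent initial point. They concern oversampled problems, whereas we fit data in the complementary range. Constant steps with geometric damping appear in the local analysis of [11]. Higher-order corrections of LM steps were proposed in [25, 19].
- **Polynomial systems.** The case $\mathcal V=\mathbb C^n$ is the setting of Smale's 17th problem. The solutions in [6, 9, 16] follow a homotopy from a start system. Their bounds are average-case, smoothed, or polynomial in a condition number. The idea of keeping a random path in a known distribution is due to Beltrán and Pardo [6]. For Smale's damped Newton method [24] in several variables, Armentano and Shub [4] obtained an average bound proportional to the Bézout number and identified the balance of the basins as the obstacle. Our point is that a standard least-squares iteration has balanced basins and works on any cone.
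- **Geometry.** Volume preservation of this kind is known from Moser's argument [21] and from the gradient-Hamiltonian flows of Ruan [23] and Harada and Kaveh [14], who also prove convergence of such flows. Basins of equal area for zeros in one variable appear in [22]. We add the identification of such a flow with RLM, and its discretization with universal bounds.

### 1.2 Organization of the paper

Section 2 defines the method. Section 3 proves global convergence and the iteration bound. Section 4 describes the limit points, Section 5 treats low-rank matrices, and Section 6 discusses limitations.

### 1.3 Notations and terminologies

Let $\mathcal M$ be the set of smooth points of $\mathcal V$, with the metric and volume $\operatorname{vol}$ induced from $\mathbb C^N$. The differential of $F$ is $J(x):T_x\mathcal M\to\mathbb C^m$. We write $B(r)$ for the open ball of radius $r$ about $0$ in $\mathbb C^n$. The letters $c,C$ denote positive absolute constants that may change from line to line. We set

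$$
V:=\operatorname{vol}\{x\in\mathcal M:\|x\|\le1\}=\deg(\mathcal V)\,\pi^n/n!.
$$

We use four standard facts.

**(F1)** A complex submanifold of a Hermitian space is Kähler and has zero mean curvature. Plurisubharmonic functions on it are subharmonic. For a holomorphic map $\Xi$ and a unitary tangent basis $(e_j)$, we have $\Delta\|\Xi\|^2=4\sum_j\|\mathrm d\Xi(e_j)\|^2$.

**(F2)** Consider the smooth part of an irreducible complex algebraic variety [10]. Within a bounded set, the $\kappa$-neighborhood of a proper subvariety has volume $O(\kappa^2)$. For a polynomial $q\not\equiv0$, the function $\log|q|$ is integrable on bounded sets. Green's formula $\int\varphi\Delta\psi=-\int\langle\nabla\varphi,\nabla\psi\rangle$ holds for restrictions of smooth ambient functions, one of which has compact support.

**(F3)** (Oka; see [15, Section 5.4].) Let $\mathrm{pr}:U\to\mathbb C^n$ be a bounded local biholomorphism from a Stein manifold. Let $\beta(x)$ be the radius of the largest ball about $\mathrm{pr}(x)$ on which $\mathrm{pr}$ has a holomorphic inverse sending the center to $x$. Then $-\log\beta$ is plurisubharmonic.

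**(F4)** For an $n\times n$ standard complex Gaussian matrix, $n\sigma_{\min}^2$ is exponentially distributed with mean one [13].

## 2 Proposed Riemannian Levenberg–Marquardt method

We first state the method and then explain its steps.

> **Algorithm 1** (RLM with geometric damping)
>
> **Input:** $\lambda_0>\lambda_*>0$ and integers $K,p\ge1$.
>
> 1. Set $T=\frac12\log(\lambda_0/\lambda_*)$ and $h=T/K$.
> 2. Draw $x_0$ uniformly, with respect to $\operatorname{vol}$, from $\{x\in\mathcal M:\|x\|\le1\}$.
> 3. For $k=0,\dots,K-1$:
>    - Compute the RLM direction $s_k^{(1)}$ from (2.1) with $x=x_k$ and $\lambda=\lambda_k$.
>    - If $p\ge2$, compute the corrections $s_k^{(2)},\dots,s_k^{(p)}$.
>    - Set $\gamma_k(\tau)=x_k+\sum_{j=1}^p\tau^js_k^{(j)}$, and project $\gamma_k(h)$ to $x_{k+1}\in\mathcal M$.
>    - Set $\lambda_{k+1}=e^{-2h}\lambda_k$.
> 4. Return $x_K/\|x_K\|$.

### 2.1 Subproblem for problem (1.1)

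As in [3], the RLM direction minimizes $\theta(s)=\|F(x)+J(x)s\|^2+\lambda\|s\|^2$ over $T_x\mathcal M$. Equivalently,

$$
(J^*J+\lambda I)s=-J^*F. \tag{2.1}
$$

Write $\lambda=e^{-2t}$, denote the solution by $s_t(x)$, and define

$$
\iota_t(x):=(x,e^tF(x)),\qquad \mathsf n_t(x):=\big(s_t,\ e^t(F+Js_t)\big).
$$

**Proposition 1.** *The vector $\mathsf n_t(x)$ is the orthogonal projection of $(0,e^tF(x))$ onto the normal space of the graph $\iota_t(\mathcal M)\subset\mathbb C^{N+m}$ at $\iota_t(x)$.*

*Proof.* The tangent vectors of the graph are $(u,e^tJu)$ with $u\in T_x\mathcal M$. Since $e^{2t}\theta(u)=\|(0,e^tF)+(u,e^tJu)\|^2$, minimizing over $u$ leaves the normal component. $\square$

### 2.2 How to update the damping parameter

The geometric update makes Algorithm 1 a discretization of the *RLM flow*

$$
\dot x(t)=s_t(x(t)) \tag{2.2}
$$

at the times $t_k=-\frac12\log\lambda_k=t_0+kh$. Along this flow, $\frac{\mathrm d}{\mathrm dt}\iota_t(x(t))=\mathsf n_t(x(t))$.

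### 2.3 Corrections and projection

We define $\gamma_k$ as the Taylor polynomial of degree $p$ of $\tau\mapsto x(t_k+\tau)$, where $x(\cdot)$ solves (2.2) with $x(t_k)=x_k$.

To compute it, let $\Pi(x)$ be the orthogonal projector onto $T_x\mathcal M$ and $F'$ the ambient Jacobian. The flow is equivalent to

$$
(I-\Pi(x))\dot x=0,\qquad \Pi(x)\big[F'(x)^*(F(x)+F'(x)\dot x)+\lambda_ke^{-2\tau}\dot x\big]=0 .
$$

Compare coefficients of $\tau^{j-1}$. The first equation gives the normal part of $s_k^{(j)}$ in terms of earlier coefficients. The second gives its tangential part through a linear system with the operator of (2.1). One factorization therefore serves all orders.

A point $x\in\mathcal M$ is a *foot point* of $y\in\mathbb C^N$ if $y-x\perp T_x\mathcal M$. We set $x_{k+1}=\bar\gamma(h)$, where $\bar\gamma(\tau)$ is a foot point of $\gamma_k(\tau)$ that depends continuously on $\tau\in[0,h]$ and starts at $x_k$. If this curve does not exist or is not unique, the run counts as a failure. For $p=1$, this is the usual projective retraction [2] applied to $hs_k^{(1)}$.

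## 3 Analysis on global convergence and iteration complexity

**Assumption 1.** We have $\|F(x)\|\le1$ on the unit ball of $\mathbb C^N$. The integer $D\ge d$ is chosen so that there are polynomials $G=(G_1,\dots,G_{N-n})$ of degree at most $D$ that vanish on $\mathcal V$ and have independent differentials at some point of $\mathcal V$.

This excludes no problem. The first condition is a scaling, and $G$ can be selected from generators of the ideal of $\mathcal V$. The algorithm does not use $G$. By Cauchy's estimate, $\|J(x)\|\le2^d$ for $\|x\|\le1$, and $\|J(x)\|\le4^d$ for $\|x\|\le3$.

Let $g_t$ be the metric on $\mathcal M$ pulled back by $\iota_t$, so that $\|u\|_t^2=\|u\|^2+e^{2t}\|Ju\|^2$. Its distance $\operatorname{dist}_t$ is nondecreasing in $t$, and its volume is

$$
\operatorname{vol}_t=\det(I+e^{2t}J^*J)\operatorname{vol}.
$$

In this section, gradients, Laplacians and integrals refer to $g_t$. Define

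$$
H_t(x):=\|x\|^2+e^{2t}\sum_id_i|F_i(x)|^2 .
$$

Since $\mathcal V$ is a cone, $x\in T_x\mathcal M$, and Euler's identity gives $Jx=(d_iF_i)_i$. Together with (F1), this yields

$$
\nabla H_t=2x,\qquad |\nabla H_t|^2\le4dH_t,\qquad 0\le\Delta H_t\le4dn. \tag{3.1}
$$

**Lemma 1.** *Along (2.2), $H_t(x(t))$ is constant and $\|\dot x\|\le\|\mathsf n_t\|\le H_t^{1/2}$. On its domain, the flow from time $t$ to time $t'$ carries $\operatorname{vol}_t$ to $\operatorname{vol}_{t'}$.*

*Proof.* The derivative of $H_t(x(t))$ is $2\operatorname{Re}\langle(x,e^tJx),\mathsf n_t\rangle$. It vanishes because the first vector is tangent to the graph and the second is normal. Proposition 1 also gives $\|\mathsf n_t\|\le e^t\|F\|\le H_t^{1/2}$.

Under a normal motion, the logarithmic derivative of the volume element is minus the inner product of the velocity with the mean curvature vector. This is zero by (F1). $\square$

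**Lemma 2.** *For any initial time and almost every initial point, the solution of (2.2) exists in $\mathcal M$ for all $t\in\mathbb R$. Moreover,*

$$
\operatorname{vol}_t\{H_t\le R\}=VR^n\qquad(t\in\mathbb R,\ R>0). \tag{3.2}
$$

*Proof.* Fix $R$ and a bounded time interval containing the initial time. By Lemma 1, trajectories with $H_t\le R$ are bounded and have bounded speed. Such a trajectory can therefore cease to exist only by reaching the singular set $\mathcal V\setminus\mathcal M$.

Take a time grid of spacing $\kappa$ through the initial time. A trajectory that reaches the singular set is within $\kappa\sqrt R$ of it at one of $O(1/\kappa)$ grid times. By Lemma 1 and (F2), the corresponding initial points have volume $O(\kappa^2/\kappa)$. Letting $\kappa\to0$ proves the first claim.

Lemma 1 now shows that the left side of (3.2) does not depend on $t$. As $t\to-\infty$, it tends to $\operatorname{vol}\{\|x\|^2\le R\}=VR^n$ by dominated convergence. $\square$

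Thus the flow transports the probability measures

$$
\mu_t:=V^{-1}\operatorname{vol}_t\big|_{\{H_t\le1\}}
$$

into one another. If $\mu_{-\infty}$ is the law of $x_0$ in Algorithm 1, then $\mu_t\le(1+4^de^{2t})^m\mu_{-\infty}$. Hence

$$
\sup_A|\mu_t(A)-\mu_{-\infty}(A)|\le m4^de^{2t}. \tag{3.3}
$$

### 3.1 Global convergence

Conservation of $H_t$ forces $F(x(t))\to0$. We must still exclude convergence to the trivial solution $x=0$, and this is where $m<n$ is needed.

**Lemma 3.** *For all $t$ and all $\alpha,R>0$,*

$$
\operatorname{vol}_t\{H_t\le R,\ \|x\|^2\le\alpha R\}\le en\alpha\,VR^n .
$$

*Proof.* Let $\varphi=\|x\|^2$. Then $\langle\nabla H_t,\nabla\varphi\rangle=4\varphi$ and $|\nabla\varphi|^2\le4\varphi$. By (F1), $\Delta\varphi\ge4\dim\ker J\ge4$.

Let $\chi\ge0$ be smooth, nonincreasing and zero for large arguments. For $u\ge0$, put $I(u)=\int\chi(H_t+u\varphi)$. Green's formula gives

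$$
0=\int\chi\,\Delta\varphi+\int\chi'\cdot\big(\langle\nabla H_t,\nabla\varphi\rangle+u|\nabla\varphi|^2\big)\ge4I(u)+4(1+u)I'(u).
$$

Hence $I(u)\le I(0)/(1+u)$. Approximating an indicator function by $\chi$ and using (3.2), we obtain

$$
\operatorname{vol}_t\{H_t+u\varphi\le R'\}\le V(R')^n/(1+u).
$$

The choice $u=1/(n\alpha)$ and $R'=(1+1/n)R$ proves the claim. $\square$

**Theorem 1.** *For any initial damping parameter and almost every initial point in $\mathcal M$, the RLM flow converges to a point $x_\infty\in\mathcal V\setminus\{0\}$ with $F(x_\infty)=0$. Moreover, for some $\vartheta>0$,*

$$
f\big(x(t)/\|x(t)\|\big)=O(e^{-2t}),\qquad \|x(t)-x_\infty\|=O(e^{-\vartheta t}).
$$

*Proof.* Fix $R$ and let $S(t)=\sup\{\|\mathsf n_t(x)\|:x\in\mathcal M,\ H_t(x)\le R\}$. By semialgebraic choice [12], there is a curve $\hat x(t)$ in these sets, semialgebraic as a function of $e^{-t}$, with $\|\mathsf n_t(\hat x(t))\|\ge S(t)/2$.

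The curve $\hat z(t)=\iota_t(\hat x(t))$ is bounded. Its Puiseux expansion in $e^{-t}$ [8] gives $\|\hat z'(t)\|=O(e^{-\vartheta t})$ for some $\vartheta>0$. On the other hand, $\hat z'$ is the sum of $(0,e^tF)$ and a vector tangent to the graph. By Proposition 1, its normal component is $\mathsf n_t(\hat x)$. Therefore $S(t)=O(e^{-\vartheta t})$.

Every global trajectory with $H_t\le R$ thus converges at the stated rate, and it satisfies $\|F(x(t))\|^2\le Re^{-2t}$. By Lemmas 1 and 3 and Fatou's lemma, the initial points with $\|x_\infty\|^2<\alpha R$ have volume at most $en\alpha VR^n$. Let $\alpha\to0$, and then let $R\to\infty$ through the integers. Lemma 2 completes the proof. $\square$

**Remark 1.** Both main hypotheses are necessary. For $m\ge n$, a generic $F$ has no nonzero solution. Over the reals, take $F=x_1^3+10x_1x_2^2$ on $\mathbb R^2$, which has nonzero solutions. For $x_1>0$, the derivative of $u=x_2/x_1$ along the flow is a positive multiple of $u(10u^2-17)$. The sector $|x_2|<x_1$ is therefore invariant, and $F(x/\|x\|)\ge1$ on it.

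### 3.2 Iteration complexity

We compare the distribution of the iterates with $\mu_t$, rather than following a single trajectory. The argument has three steps:

1. Most points have a large chart.
2. Near such points, an iteration is injective and almost preserves volume.
3. With high probability, a run stays near such points.

**Definition 1.** Let $a:B(r)\to\mathcal M$ be injective and holomorphic with $a(0)=x$, and put $\psi=\iota_t\circ a$.

- We call $a$ a *$t$-chart of radius $r$ at $x$* if $\|\psi\|\le3$ and $\|\psi'(\xi)u\|\ge\|u\|$ for all $\xi,u$.
- We call $a$ a *flat $t$-chart* if, instead, $\|a\|\le3$, $\|\psi\|\le5$, $\psi'(0)$ is an isometry, and $\|\psi'(\xi)-\psi'(0)\|\le1/100$ for all $\xi$.

Such a map is an open embedding. If $\|\psi'u\|\ge\ell\|u\|$, every curve from $x$ that leaves $a(B(r'))$ has length at least $\ell r'$. Thus

$$
\{x':\operatorname{dist}_t(x,x')<\ell r'\}\subset a(B(r'))\qquad(r'\le r). \tag{3.4}
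$$

The next lemma carries out step 1.

**Lemma 4.** *For every $t$ and $0<r\le1/(N^3D)$, there is an open set $\mathcal G_t(r)\subset\mathcal M$ whose points have $t$-charts of radius $r$, such that*

$$
\operatorname{vol}_t\big(\{H_t\le1+1/n\}\setminus\mathcal G_t(r)\big)\le CN^5Dr^2\,V .
$$

*Proof.* **Charts from a projection.** Let $P:\mathbb C^{N+m}\to\mathbb C^n$ be linear with $\|P\|\le1$, and set $\mathrm{pr}=P\circ\iota_t$. Let $\sigma(x)$ be the smallest singular value of $P$ on the tangent space of the graph at $\iota_t(x)$. Let $q$ be the Jacobian determinant of $(G,\mathrm{pr}):\mathbb C^N\to\mathbb C^N$. It has degree at most $ND$.

For almost every $P$, Assumption 1 implies that $q\not\equiv0$ on $\mathcal V$. Fix such a $P$ and put

$$
U=\{x\in\mathcal V:H_t(x)<9,\ q(x)\ne0\}.
$$

Near each point of $U$, the variety $\mathcal V$ coincides with the manifold $\{G=0\}$, and $\mathrm{pr}$ is biholomorphic. Moreover, $U$ is Stein, since it is a closed submanifold of the pseudoconvex open set $\{H_t<9,\ q\neq0\}\subset\mathbb C^N$. Let $\beta$ be as in (F3).

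If $\beta(x)>r$, the local inverse of $\mathrm{pr}$ is, after a translation, a $t$-chart of radius $r$, because $P\psi'=I$. Define $\mathcal G_t(r)$ as the union of the sets $\{\beta>r\}$ over all such $P$.

We need two further properties of $\beta$.

(i) *The function $\beta$ is locally Lipschitz, and $|\nabla\beta|\ge\sigma$ almost everywhere.* In the coordinate $\xi=\mathrm{pr}-\mathrm{pr}(x)$, inclusion of balls shows that $\beta$ is 1-Lipschitz near $0$. We claim that $\min_{\|\xi\|=s}\beta=\beta(x)-s$ for small $s$. Otherwise, the inverses centered on this sphere exist on balls of a common radius larger than $\beta(x)-s$. They agree near $0$, and hence on the convex intersections of their domains. They therefore glue to an inverse on a ball about $0$ of radius larger than $\beta(x)$, a contradiction. So the gradient in $\xi$ has norm one wherever it exists, which proves (i).

(ii) *On $U\cap\{H_t\le3\}$, we have $\beta\ge c'|q|^2$ for some $c'>0$.* Indeed, the smallest singular value of $(G,\mathrm{pr})'$ is at least a constant times $|q|$ there. The quantitative inverse function theorem gives an inverse on a ball of radius $c'|q|^2$, with values in $\{H_t<9,\ q\ne0\}$. Its restriction to $G=0$ takes values in $\mathcal V$, by the identity theorem. The constant $c'$ depends on all the data, but it will not enter the estimate.

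**An integral estimate.** Put $u=-\log\beta$ and $y=re^u=r/\beta$. Define

$$
W(u)=\begin{cases}\log y-1+1/y,&y>1,\\0,&y\le1.\end{cases}
$$

This function is convex, nondecreasing and $C^{1,1}$, with $W''=1/y$ for $y>1$. By (F3), (F1) and (i), the function $\varphi=W(u)+3\log|q|$ is subharmonic on $U$. In the sense of distributions,

$$
\Delta\varphi\ge W''(u)|\nabla u|^2\ge r^{-2}\sigma^2y\,\mathbf 1_{\{y>1\}} .
$$

By (ii), $\varphi\le\log|q|+O(1)$ on $\{H_t\le3\}$. By (ii) and (F2), $\varphi$ is integrable there.

Choose a smooth nonincreasing $\phi:\mathbb R\to[0,1]$ that equals $1$ up to $1+1/n$ and $0$ from $1+2/n$ on, with $|\phi'|\le Cn$ and $|\phi''|\le Cn^2$. Let $\chi=\phi(H_t)^3$ and $\Omega=\{H_t\le1+2/n\}$. By (3.1) and (3.2),

$$
|\Delta\chi|\le A\chi^{1/3}\quad\text{with }A=Cn^2d,\qquad \operatorname{vol}_t\Omega\le e^2V .
$$

On $\{H_t<3\}$, the function $\varphi_j=\max(\varphi,-j)$ is subharmonic and equals $-j$ near $\{q=0\}$. This set contains all singular points. Since $\int\Delta\chi=0$ by (F2),

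$$
\int\chi\,\Delta\varphi_j=\int(\varphi_j+j)\Delta\chi=\int\varphi_j\Delta\chi .
$$

Letting $j\to\infty$ gives

$$
I:=r^{-2}\int_{\{y>1\}}\chi\sigma^2y\ \le\ \int W(u)\Delta\chi+3\int\log|q|\,\Delta\chi<\infty. \tag{3.5}
$$

For the first term on the right, use $W(u)\le2y^{1/3}\mathbf 1_{\{y>1\}}$ and Hölder's inequality:

$$
\int W(u)\Delta\chi\le2A\,(r^2I)^{1/3}\Big(\int_\Omega\sigma^{-1}\Big)^{2/3}.
$$

For the second term, let $L_\kappa=\frac12\log(|q|^2+\kappa)$. Green's formula and (3.1) give

$$
\int L_\kappa\Delta\chi=2\int|(\phi^3)'(H_t)|\ \partial_sL_\kappa(e^sx)\big|_{s=0}.
$$

Both $H_t$ and $\operatorname{vol}_t$ are invariant under $x\mapsto e^{i\alpha}x$, so we may average over $\alpha$. The average of $L_\kappa(e^{s+i\alpha}x)$ is convex in $s$, being the circular mean of a subharmonic function. It is at most $NDs+O(1)$ as $s\to\infty$, so its slope is at most $ND$. Letting $\kappa\to0$ yields $\int\log|q|\,\Delta\chi\le CnND\,V$.

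Inserting both bounds in (3.5) and using Young's inequality, we obtain

$$
I\le(2A)^{3/2}r\int_\Omega\sigma^{-1}+CnND\,V .
$$

Let $\mathcal B=\{H_t\le1+1/n\}\setminus\mathcal G_t(r)$. Almost everywhere on $\mathcal B$ we have $\chi=1$ and $y>1$, since $\{y=1\}$ is null by (i). Hence

$$
\int_{\mathcal B}\sigma^2\le r^2\Big((2A)^{3/2}r\int_\Omega\sigma^{-1}+CnND\,V\Big). \tag{3.6}
$$

**Averaging over the projection.** Take $P=\Gamma/\|\Gamma\|_{\mathrm F}$, where $\Gamma$ is standard complex Gaussian. Then $P$ and $\|\Gamma\|_{\mathrm F}$ are independent. For each $x$, (F4) gives $\mathbb E[\sigma^{-1}]\,\mathbb E[\|\Gamma\|_{\mathrm F}^{-1}]=\sqrt{\pi n}$. By Jensen's inequality,

$$
\mathbb E\sigma^{-1}\le3n\sqrt N,\qquad \mathbb E\sigma^2\ge(9n^2N)^{-1}.
$$

The set $\mathcal B$ does not depend on $P$. Averaging (3.6) and using $r\le1/(N^3D)$ gives $\operatorname{vol}_t\mathcal B\le Cn^3N^2Dr^2V$. $\square$

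For step 2, we first pass to flat charts.

**Lemma 5.** *Suppose that $x$ has a $t$-chart of radius $r\le1$. If $\operatorname{dist}_t(x,x')<r/2$ and $t\le t'\le t+1/2$, then $x'$ has a flat $t'$-chart of radius $\rho=r^2/32000$.*

*Proof.* Let $a$ be the given chart. By (3.4), $x'=a(\xi_0)$ with $\|\xi_0\|<r/2$. The map $\psi=\iota_{t'}\circ a$ satisfies $\|\psi\|\le3e^{1/2}<5$ and $\psi'^*\psi'\succeq I$. Cauchy's estimate gives $\|\psi''\|\le320/r^2$ on $B(3r/4)$. With $E=(\psi'(\xi_0)^*\psi'(\xi_0))^{-1/2}$, we have $\|E\|\le1$, and $\xi\mapsto a(\xi_0+E\xi)$ is the required chart. $\square$

Let $\Psi_t$ denote one iteration of Algorithm 1 with damping parameter $e^{-2t}$.

**Lemma 6.** *Let $\rho\le1$ and $\Lambda\ge2(1+4^de^t)$, and set*

$$
\omega=6(100h/\rho)^{p+1},\qquad\eta=\Lambda^2\omega/\rho .
$$

*Suppose that $\eta\le h\le c\rho$, with $c$ sufficiently small. Let $\mathcal F_t$ be the set of points with a flat $t$-chart of radius $\rho$. Then $\Psi_t$ is defined and smooth near $\mathcal F_t$, and it is injective on $\mathcal F_t$. At each $x\in\mathcal F_t$,*

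$$
\operatorname{dist}_t(x,\Psi_tx)\le8h,\qquad H_{t+h}(\Psi_tx)\le H_t(x)+Cd\eta,\qquad \Psi_t^*\operatorname{vol}_{t+h}\ge e^{-Cn\eta}\operatorname{vol}_t .
$$

*Proof.* Let $a$ be a flat chart at $x$, and write $\psi=(a,b)$. The bound on $J$ gives $\|a'u\|\ge\|u\|/\Lambda$. Cauchy's estimate gives $\|\psi''\|\le1/\rho$ on $B(3\rho/4)$.

**The Taylor remainder.** In this chart, the flow at time $t+\tau$ is

$$
\dot\xi=-\big(a'^*a'+e^{2\tau}b'^*b'\big)^{-1}e^{2\tau}b'^*b .
$$

Replace $\bar\xi$ in the adjoints by an independent variable $\zeta$. For $\xi,\zeta\in B(\rho)$ and complex $|\tau|<1/100$, flatness shows that the inverted matrix is within $1/20$ of $I$. The right side is then a holomorphic function $Y(\tau,\xi,\zeta)$ of norm at most $6$.

Adjoin the equation $\dot\zeta=\overline{Y(\bar\tau,\bar\zeta,\bar\xi)}$. The solutions of this holomorphic system are holomorphic in $|\tau|<\rho/100$ and in the initial data in $B(\rho/2)^2$. Each component moves by at most $6|\tau|$. For real $\tau$ and initial data $(\xi,\bar\xi)$, the first component is the RLM flow in the chart, which we call $\Phi_\tau(\xi)$.

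Let $\gamma$ be the polynomial curve built by the algorithm at $a(\xi)$, and set $w_\tau(\xi)=\gamma(\tau)-a(\Phi_\tau(\xi))$. Since $\|a\|\le3$, Cauchy's estimate in $\tau$ bounds the holomorphic extension of $w_\tau$ by $\omega$ for $0\le\tau\le h$. Cauchy's estimate in the initial data then gives, on $B(\rho/4)$,

$$
\|w_\tau\|\le\omega,\qquad\|\mathrm dw_\tau\|\le4\omega/\rho,\qquad\|\mathrm d\Phi_\tau-I\|\le24h/\rho. \tag{3.7}
$$

**The projection.** Put $\xi_1=\Phi_\tau(\xi)$ and $w=w_\tau(\xi)$. The point $a(\xi_1+v)$ is a foot point of $a(\xi_1)+w$ if and only if

$$
v=\mathcal T(v):=a'(\xi_1+v)^+\big[w+a(\xi_1)-a(\xi_1+v)+a'(\xi_1+v)v\big],
$$

where $^+$ denotes the pseudoinverse. The pseudoinverse has norm at most $\Lambda$, and its derivative has norm at most $2\Lambda^2/\rho$.

Consider the ball $\|v\|\le2\Lambda\omega$, whose radius is at most $\eta\rho$. On it, the bracket has norm at most $\omega+\|v\|^2/(2\rho)\le\frac32\omega$. Its derivatives in $v$ and in $\xi_1$ have norm at most $2\|v\|/\rho$. Hence

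$$
\|\mathcal T\|\le\tfrac32\Lambda\omega,\qquad\|\partial_v\mathcal T\|,\ \|\partial_{\xi_1}\mathcal T\|\le7\eta,\qquad\|\partial_w\mathcal T\|\le\Lambda .
$$

So $\mathcal T$ has a unique fixed point $v_\tau(\xi)$ in the ball. It lies in the interior, depends smoothly on $(\tau,\xi)$, and vanishes at $\tau=0$. By connectedness of $[0,h]$, it gives the only continuous curve of foot points starting at $a(\xi)$. In the chart, $\Psi_t$ therefore equals $\Phi_h+v_h$ on $B(\rho/4)$, and (3.7) implies

$$
\|v_h\|\le\eta\rho,\qquad\|\mathrm dv_h\|\le C\eta. \tag{3.8}
$$

**The conclusions.** We have $\|\Phi_h(0)+v_h(0)\|\le7h$, which gives the distance bound.

By Lemma 1, $\Phi_h$ conserves $H$ and the volume. On $B(3\rho/4)$, the function $H_{t+h}\circ a$ is $Cd$-Lipschitz. The density of $\operatorname{vol}_{t+h}$ is $\det(a'^*a'+e^{2h}b'^*b')$, whose logarithm is $(Cn/\rho)$-Lipschitz there. Finally,

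$$
\det(\mathrm d\Phi_h+\mathrm dv_h)\ge(1-C\eta)^{2n}\det\mathrm d\Phi_h .
$$

Together with (3.8), these facts give the other two inequalities.

For injectivity, suppose that $\Psi_tx=\Psi_tx'$ with $x,x'\in\mathcal F_t$. Then $\operatorname{dist}_t(x,x')\le16h$, so $x'\in a(B(\rho/4))$ by (3.4). On this ball, the derivative of $\Phi_h+v_h$ is within $1/2$ of $I$. The map is therefore injective there, and $x=x'$. $\square$

Step 3 now gives the main result.

**Theorem 2.** *Suppose that Assumption 1 holds. Given $\epsilon,\delta\in(0,1)$ and $p\ge1$, set*

$$
\lambda_0=\frac{8m4^d}{\delta},\qquad\lambda_*=\epsilon\Big(\frac{\delta}{6n}\Big)^d,\qquad T=\frac12\log\frac{\lambda_0}{\lambda_*},\qquad M=\frac{NDT}{\delta}.
$$

*There is an absolute constant $C_0$ such that, whenever*

$$
K\ge C_0M^{10}\big(M^{22}16^d/\lambda_*\big)^{1/p},
$$

*Algorithm 1 returns a unit vector $x\in\mathcal M$ with $f(x)\le\epsilon$ with probability at least $1-\delta$. Moreover, for every Borel set $A$,*

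$$
\Pr(x_K\in A)\ge\mu_{t_K}(A)-\delta/2. \tag{3.9}
$$

*In particular, $K=O\big(M^{32}(96n/\delta)^d\epsilon^{-1}\big)$ suffices for $p=1$, and $K=O(M^{10})$ suffices for $p=\lceil\log(M^{22}16^d/\lambda_*)\rceil$.*

*Proof.* Note that $T\ge1$. For a small absolute constant $c_1$, put

$$
r=\frac{c_1\delta}{N^5DT},\qquad\rho=\frac{r^2}{32000},\qquad\Lambda=4^{d+1}\lambda_*^{-1/2}.
$$

Then $T/\rho\le CM^{10}$ and $n^2dT/(\delta\rho^2)\le CM^{22}$. For any fixed $c_2>0$, a sufficiently large $C_0$ therefore ensures

$$
h\le c_2\rho,\qquad K\eta=600\,T\Lambda^2\rho^{-2}(100h/\rho)^p\le\frac{c_2\delta}{n^2d}. \tag{3.10}
$$

Taking $c_2$ small, we have $\eta\le h$, so Lemma 6 applies at every $t_k$.

By (3.3), we may suppose that $x_0$ has law $\mu_{t_0}$, at a cost of $\delta/8$ in probability.

Call $j\in\{0,\dots,K-1\}$ a *checkpoint* if it is a multiple of $\lfloor r/(20h)\rfloor$. There are at most $41T/r$ checkpoints. Let $E_k$ be the event that $x_j\in\mathcal G_{t_j}(r)$ at all checkpoints $j<k$.

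We claim that on $E_{k+1}$ we have $x_k\in\mathcal F_{t_k}$, so that $x_{k+1}$ is defined. Let $j\le k$ be the last checkpoint. By induction, Lemma 6 and the monotonicity of $\operatorname{dist}_t$,

$$
\operatorname{dist}_{t_j}(x_j,x_k)\le8h(k-j)<r/2 .
$$

Also $t_k-t_j\le r/20$. Lemma 5 proves the claim.

Define $\nu_k(A)=\Pr(E_k\text{ and }x_k\in A)$. Apply Lemma 6 repeatedly, using injectivity to change variables. This shows that $\nu_k$ is supported in $\{H_{t_k}\le1+Cd\eta k\}$ and is bounded by $e^{Cn\eta k}V^{-1}\operatorname{vol}_{t_k}$. By (3.10),

$$
\nu_k\le\bar\mu_k:=e^{\delta/32}V^{-1}\operatorname{vol}_{t_k}\big|_{\{H_{t_k}\le1+\delta/(32n)\}} .
$$

Lemma 4 now bounds the probability lost at each checkpoint by $CN^5Dr^2$. Thus $\Pr(E_K^c)\le CTN^5Dr\le\delta/8$ for small $c_1$.

By (3.2), the mass of $\bar\mu_K$ is at most $e^{\delta/16}\le1+\delta/8$. Hence the nonnegative measure $\bar\mu_K-\nu_K$ has mass at most $\delta/4$. Since $\mu_{t_K}\le\bar\mu_K$, we get $\nu_K(A)\ge\mu_{t_K}(A)-\delta/4$. Adding the initial cost proves (3.9).

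Finally, take $A_0=\{H_{t_K}\le1,\ \|x\|^2>\delta/(6n)\}$. Lemma 3 gives $\mu_{t_K}(A_0)\ge1-\delta/2$. On $A_0$,

$$
f(x/\|x\|)\le\|x\|^{-2d}\|F(x)\|^2\le(6n/\delta)^d\lambda_*=\epsilon .\qquad\square
$$

## 4 Analysis on the limit points

We next determine which solutions the flow selects. Let $Z$ be the manifold of *regular solutions*, that is, the points $x\in\mathcal M$ at which $F(x)=0$ and $J(x)$ is surjective.

**Theorem 3.** *Start the RLM flow with law $\mu_t$ at time $t$. The restriction to $Z$ of the law of $x_\infty$ has density*

$$
\frac{\pi^m(1-\|x\|^2)_+^m}{V\,m!\,d_1\cdots d_m}
$$

*with respect to the volume of $Z$. In particular, if $m=n-1$, each line of regular solutions is reached with probability exactly $1/(\deg(\mathcal V)\,d_1\cdots d_m)$.*

*Proof.* Let $\varphi$ be continuous, with compact support in the open subset of $\mathcal M$ where $J$ is surjective. The real normal Jacobian of $F$ is $\det(JJ^*)$. The coarea formula, with $y=e^tF$, gives

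$$
V\!\int\varphi\,\mathrm d\mu_t=\int_{\mathbb C^m}\int_{\{F=e^{-t}y\}}\varphi\,\frac{\det(e^{-2t}I+JJ^*)}{\det(JJ^*)}\,\mathbf 1\Big\{\|x\|^2+\sum_id_i|y_i|^2\le1\Big\}\,\mathrm dx\,\mathrm dy .
$$

As $t\to\infty$, the left side tends to $V\,\mathbb E\varphi(x_\infty)$ by Theorem 1. On the right, use local submersion coordinates and dominated convergence. The limit is the integral over $Z$ of $\varphi(x)$ times the volume of the ellipsoid $\{\sum_id_i|y_i|^2\le1-\|x\|^2\}$. This gives the stated density.

For $m=n-1$, integrate the density over a complex line and use $V=\deg(\mathcal V)\pi^n/n!$. $\square$

## 5 Application to low-rank matrix equations

Consider $\mathcal A(X)=b$, where $\mathcal A:\mathbb C^{n_1\times n_2}\to\mathbb C^m$ is linear and $X$ has rank $r$, with $1\le r<\min(n_1,n_2)$. We homogenize by taking

$$
\mathcal V=\{X:\operatorname{rank}X\le r\}\times\mathbb C,\qquad F(X,z)=(\mathcal A(X)-zb)/L,
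$$

where $L$ is a scaling constant. Then $N=n_1n_2+1$, $n=r(n_1+n_2-r)+1$ and $d=1$. The condition $m<n$ says exactly that the sampling ratio $m/(r(n_1+n_2-r))$ is at most one. Assumption 1 holds with $D=r+1$, using the minors of order $r+1$ that contain the leading $r\times r$ block.

### 5.1 Implementation

**Initial point.** Write $X=U_1SU_2^*$, where $U_1,U_2$ have orthonormal columns and $S$ is $r\times r$. The volume element is $|\det S|^{2(n_1+n_2-2r)}\mathrm dS$ times the invariant measures on the two Grassmannians. Under the weight $e^{-\|X\|^2}$, the singular vectors are therefore uniform, and the singular values are those of an $r\times(n_1+n_2-r)$ complex Gaussian matrix. Appending a Gaussian $z$ and resampling the radius gives $x_0$.

**Projection.** On the event $E_K$ in the proof of Theorem 2, the projection is the truncated singular value decomposition. To see this, let $\sigma_i,u_i,v_i$ be the singular values and vectors of $X$. The curve

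$$
X+\frac{\tau}{\sqrt2}(u_rv_{r+1}^*+u_{r+1}v_r^*)+\frac{\tau^2}{2\sigma_r}u_{r+1}v_{r+1}^*
$$

has rank $r$. At $\tau=0$ it has unit speed and normal acceleration $1/\sigma_r$. At the points $a(\xi_1)$ in Lemma 6, the second fundamental form has norm at most $\Lambda^2/\rho$. Hence $\omega\le\eta\sigma_r<\sigma_r/2$ at those points. The $r$-th singular value along $\gamma_k$ thus stays above the next one, and truncation gives the continuous curve of foot points.

### 5.2 Gaussian measurements

To recover a solution of the original equations, we need $z$ to stay away from zero.

**Corollary 1.** *Let $\mathcal A$ have independent standard complex Gaussian entries. Let $b=\mathcal A(X^\natural)$, where $X^\natural$ is a fixed matrix of any rank with $\|X^\natural\|_{\mathrm F}\le1$. Suppose that $m\le r(n_1+n_2-r)$, and let $\hat\epsilon,\delta\in(0,1)$. With probability at least $1-3\delta$, Algorithm 1 yields a matrix $\hat X=X/z$ of rank $r$ with $\|\mathcal A(\hat X)-b\|\le\hat\epsilon$ in*

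$$
\operatorname{poly}(n_1n_2,\delta^{-1},\log\hat\epsilon^{-1})\cdot\hat\epsilon^{-2/p}
$$

*iterations.*

*Proof.* Put $Q(X,z)=X-zX^\natural$ and $L=(2mN/\delta)^{1/2}$, so that $F=\mathcal AQ/L$. Since $\|Q\|^2\le2$, Markov's inequality shows that the scaling in Assumption 1 holds with probability at least $1-\delta$.

Let $s=\delta/(6n)$ and $\mathcal B=\{x=(X,z)\in\mathcal M:|z|\le s\|x\|\}$. We show that $\mathbb E\mu_t(\mathcal B)\le\delta$. Note that (3.2) does not use the scaling of $F$.

Fix $x\in\mathcal B$, and let $S$ be the positive semidefinite factor in the polar decomposition of $Q|_{T_x\mathcal M}$. Then $J=\Gamma S$, where $\Gamma$ is an $m\times n$ Gaussian matrix with variance $L^{-2}$. The map $Q$ is isometric on the hyperplane $z=0$. So $S^2$ has at most one eigenvalue above $1$, and that eigenvalue is at most $2$. Replacing $S$ by $\max(S,I)$ gives

$$
\det(I+e^{2t}J^*J)\le2\det(I+e^{2t}\Gamma^*\Gamma).
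$$

Moreover, $\|Sx\|^2\ge(1-2s)^2\|x\|^2\ge(1-1/n)\|x\|^2$. With $u=Sx/\|Sx\|$ and $R=n/(n-1)$, the condition $H_t(x)\le1$ implies $\|x\|^2(1+e^{2t}\|\Gamma u\|^2)\le R$. The expected density of $V\mu_t$ on $\mathcal B$ is therefore at most $2\phi(\|x\|)$, where

$$
\phi(\ell)=\mathbb E\Big[\det(I+e^{2t}\Gamma^*\Gamma)\,\mathbf 1\{\ell^2(1+e^{2t}\|\Gamma u\|^2)\le R\}\Big].
$$

This function does not depend on the unit vector $u$. Apply (3.2) to a linear map $\mathbb C^N\to\mathbb C^m$ with independent Gaussian entries of variance $L^{-2}$, and average. This gives $\int\phi(\|x\|)\,\mathrm d{\operatorname{vol}}=VR^n\le4V$.

Under any radial density on $\mathcal M$, the ratio $|z|^2/\|x\|^2$ has the Beta$(1,n-1)$ law. Hence $\mathbb E\mu_t(\mathcal B)\le8ns^2\le\delta$.

Now apply (3.9) to $A_0\setminus\mathcal B$, with $\epsilon=(s\hat\epsilon/L)^2/2$. On this set, $\|\mathcal A(X/z)-b\|\le L\sqrt{2\epsilon}/s=\hat\epsilon$. $\square$

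## 6 Conclusion

On any irreducible complex algebraic cone, RLM with short steps and geometric damping solves every homogeneous system with fewer equations than the dimension. Its iteration bound is independent of the coefficients and the singularities.

The result has several limits. It assumes exact arithmetic, a uniform initial point and access to the projection. The exponents in Theorem 2 are far too large to guide practical step sizes, and we report no experiments. The adaptive damping rule of [3] is not covered. For entrywise matrix completion, the homogenized problem is covered, but the solution found may have $z=0$. Whether the inhomogeneous RLM flow solves complex matrix completion and CP decomposition problems for generic data, whenever solutions exist, remains open.
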